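# Optimal Exponential Moments for Strategy-Driven Laws of Large Numbers with Unknown Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy-driven law of large numbers prescribes the long-run share of pulls of each arm as a function of the unknown reward distributions. We find the smallest growth rates of exponential moments compatible with such a law, and show that one strategy attains all of them. We assume finitely many arms from exponential families with finite moment generating functions, and shares that are continuous on a dense set of parameters. The strategy knows neither the parameter nor the horizon. It is optimal for every parameter and every linear statistic of the pull counts and reward sums, and it satisfies an explicit large deviation principle. The optimality extends to arbitrary laws on a compact space when the shares are positive and weakly continuous.

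As a consequence, the minimax exponential moment of regret over a compact model class grows at a rate given exactly by a relative-entropy version of the decision-estimation coefficient. We also show that, within a common one-parameter family, every strategy that learns the best arm has the tail exponents found by Chen, Feng and Zhang for the supremum over all strategies.

## 1. Introduction

In a bandit problem a player pulls one of $K$ arms in each round and observes a draw from that arm's unknown distribution. Robbins [19] showed that a single strategy can make the average reward converge to the larger of two unknown means $\underline\mu\le\overline\mu$. Chen, Feng and Zhang [5] obtained every limit $\gamma\overline\mu+(1-\gamma)\underline\mu$, $0\le\gamma\le1$, again without knowledge of the arms. They also proved a large deviation principle for $\sup_\theta P(S_n^\theta/n\in\cdot)$, where $S_n^\theta$ is the total reward of strategy $\theta$.

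That supremum is taken for known arms and separately for each event. It does not say how well a strategy that has to learn can behave. Three questions remain.

**(a) Accuracy.** Among the strategies obeying a given law of large numbers, how concentrated can the reward be? Is one strategy best for all reward distributions?

**(b) Risk.** How small can the worst-case exponential moments and tails of the regret be?

**(c) Learning.** Can a strategy that learns the best arm avoid the worst-case rate function of [5]?

At the central limit scale, question (a) is understood. Hu, Rosenberger and Zhang [12] bounded from below the variance of designs with a prescribed limiting allocation, and Hu, Zhang and He [13] attained the bound. At the exponential scale, change of measure [2, 15] gives lower bounds. Attaining them is difficult, because on rare events the data need not resemble any fixed distribution. For error probabilities in best-arm identification this leads to multistage variational problems [14] and to negative results on uniform optimality [6]; see also [17, 21].

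For (b), Foster, Kakade, Qian and Rakhlin [9] introduced the decision-estimation coefficient, which bounds minimax regret up to constants and an estimation term. Tail lower bounds with unmatched constants are in [16, Chapter 17]. For (c), heavy regret tails of algorithms with small expected regret were established in [8, 18, 20].

Our first result answers (a) for exponential moments. For every continuous allocation rule in the model of Section 2, one strategy attains all the change-of-measure bounds at once. The lower bound is classical in method, and the new assertion is its simultaneous attainment.

Our second result is a necessary and sufficient condition for a family of exponential moment bounds to be achievable. For bounded families it gives the minimax logarithmic moment within $O(\sqrt n)$. For $K$ unit-variance Gaussian arms with means in $[0,1]$ and $0<\delta\le1-1/K$, the minimax probability of regret at least $\delta n$ is
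$$\exp\Big\{-\frac{n\delta^2}{2(K-1)}+O(\sqrt n)\Big\}.$$

Our third group of results concerns one-parameter families. With two arms, simple tracking strategies, including the one in [5], already have optimal exponential moments. With three arms they need not. When the arms share one family, the answer to (c) is no.

The model is set out in Section 2. Section 3 states the main results, Section 4 gives applications, and Section 5 contains the proofs.

## 2. Basic Settings

There are $K\ge2$ arms. For each arm $a$, let $\rho_a$ be a probability measure on $\mathbb R^r$, not carried by an affine hyperplane, such that
$$A_a(u)=\log\int e^{u\cdot z}\rho_a(dz)<\infty\qquad\text{for all }u\in\mathbb R^r .$$
An *instance* is a point $\eta=(\eta_1,\dots,\eta_K)$ of $H=(\mathbb R^r)^K$. Under $P_\eta$, arm $a$ gives independent observations with law $e^{\eta_a\cdot z-A_a(\eta_a)}\rho_a(dz)$ and mean $\mu_a(\eta)=\nabla A_a(\eta_a)$. This covers Gaussian arms with known variances, Poisson arms, and all positive laws on a finite set.

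The map $\mu=(\mu_a)_a$ is a diffeomorphism of $H$ onto an open set. The relative entropy of arm $a$ under $\zeta$ with respect to $\eta$ is
$$d_a(\zeta,\eta)=(\zeta_a-\eta_a)\cdot\mu_a(\zeta)-A_a(\zeta_a)+A_a(\eta_a).$$

A *strategy* $\theta=(\vartheta_1,\vartheta_2,\dots)$ chooses the arm $\vartheta_k$ from the past observations, possibly with independent randomization. It does not depend on the instance. Let $Z_k$ be the $k$th observation. Let $N_a(n)$ and $S_a(n)$ be the number and the sum of the observations from arm $a$ in the first $n$ rounds, and put $X_n=(N_a(n),S_a(n))_a$. For $f=(c_a,u_a)_a$ write
$$\langle f,X_n\rangle=\sum_a\big(c_aN_a(n)+u_a\cdot S_a(n)\big).$$
When $r=1$, the total reward $S_n=\sum_aS_a(n)$ has this form. So does the log-likelihood ratio of the first $n$ rounds:
$$\log\frac{dP_\eta}{dP_0}=\langle\ell_\eta,X_n\rangle,\qquad \ell_\eta=(-A_a(\eta_a),\eta_a)_a. \tag{2.1}$$

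Let $\mathcal S$ be the simplex of probability vectors on the arms. An *allocation rule* is a map $w:\mathcal D\to\mathcal S$, where $\mathcal D$ is dense in $H$. A strategy *follows* $w$ if $N(n)/n\to w(\eta)$ in $P_\eta$-probability for every $\eta\in\mathcal D$. For example, the law of large numbers in [5] gives the share $\gamma$ to the better of two arms. This rule is continuous on the set where the means differ.

For $p\in\mathcal S$ define
$$F(p,\zeta;\eta,f)=\sum_ap_a\big[c_a+u_a\cdot\mu_a(\zeta)-d_a(\zeta,\eta)\big].$$
Given a rule $w$, put
$$x(\zeta)=\big(w_a(\zeta),\,w_a(\zeta)\mu_a(\zeta)\big)_a,\qquad B_\eta(\zeta)=\sum_aw_a(\zeta)d_a(\zeta,\eta)=\langle\ell_\zeta-\ell_\eta,x(\zeta)\rangle,$$
and
$$\Psi_\eta(f)=\sup_{\zeta\in\mathcal D}F(w(\zeta),\zeta;\eta,f)=\sup_{\zeta\in\mathcal D}\big[\langle f,x(\zeta)\rangle-B_\eta(\zeta)\big]. \tag{2.2}$$

Our lower bounds rest on the following standard lemma.

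**Lemma 2.1.** *Fix a strategy and $\eta,\zeta\in H$.*

**(1)** *For all $n$ and $f$, $\ \frac1n\log E_\eta e^{\langle f,X_n\rangle}\ge F\big(E_\zeta N(n)/n,\zeta;\eta,f\big)$.*

**(2)** *Suppose $N(n)/n\to p$ in $P_\zeta$-probability. If the event $G_n$ depends on the first $n$ rounds and $P_\zeta(G_n)\to1$, then $\liminf_n\frac1n\log P_\eta(G_n)\ge-\sum_ap_ad_a(\zeta,\eta)$.*

## 3. Main Results

### 3.1. Efficient strategies

By Lemma 2.1(1), every strategy that follows $w$ satisfies
$$\liminf_{n\to\infty}\frac1n\log E_\eta e^{\langle f,X_n\rangle}\ge\Psi_\eta(f)\qquad\text{for all }\eta\in H\text{ and all }f. \tag{3.1}$$
We call the strategy *efficient* if, in addition,
$$\lim_{n\to\infty}\frac1n\log E_\eta e^{\langle f,X_n\rangle}=\Psi_\eta(f)\qquad\text{for all }\eta\in H\text{ and all }f. \tag{3.2}$$

**Theorem 3.1.** *For every allocation rule $w$ that is continuous on $\mathcal D$, there is a nonrandomized strategy $\theta^w$ with the following properties.*

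**(1)** *For every $\eta\in\mathcal D$, $X_n/n\to x(\eta)$, $P_\eta$-a.s.*

**(2)** *The strategy $\theta^w$ is efficient.*

**(3)** *For every $\eta\in H$, $X_n/n$ satisfies under $P_\eta$ the large deviation principle with speed $n$ and good rate function $\Psi_\eta^*(x)=\sup_f[\langle f,x\rangle-\Psi_\eta(f)]$.*

Efficiency gives optimal tail exponents wherever the limit in (3.2) is differentiable.

**Corollary 3.1.** *In Theorem 3.1, fix $\eta$ and $f$, and let $\psi(t)=\Psi_\eta(tf)$. Suppose $\psi$ is differentiable at $t>0$, and put $y=\psi'(t)$. Then under $\theta^w$,*
$$\limsup_n\tfrac1n\log P_\eta\big(\langle f,X_n\rangle\ge ny\big)\le\psi(t)-ty .$$
*Every strategy that follows $w$ satisfies, for every $\varepsilon>0$,*
$$\liminf_n\tfrac1n\log P_\eta\big(\langle f,X_n\rangle>n(y-\varepsilon)\big)\ge\psi(t)-ty .$$
*If $\inf_{a,\zeta}w_a(\zeta)>0$ and $w$ is defined and $C^2$ near $\eta$, then $\psi$ is differentiable at all small $t$.*

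**Remark 3.1.** We do not claim that $\theta^w$ has optimal tails at the remaining thresholds. Section 4.1 shows that it need not.

### 3.2. Achievable bounds and minimax values

The next theorem prescribes no law of large numbers.

**Theorem 3.2.** *Let $(\eta^i,f^i)$ be any nonempty family of instances and coefficient vectors.*

**(1)** *For real numbers $b_i$, the following are equivalent.*

- *(i) Some sequence of strategies, one for each horizon $n$, satisfies $\limsup_n\frac1n\log E_{\eta^i}e^{\langle f^i,X_n\rangle}\le b_i$ for all $i$.*
- *(ii) A single nonrandomized strategy does so.*
- *(iii) For every $\zeta\in H$ there is $p\in\mathcal S$ with $F(p,\zeta;\eta^i,f^i)\le b_i$ for all $i$.*

**(2)** *If the family is bounded, there is a constant $C$ such that for all $n$,*
$$nD\le\inf_\theta\sup_i\log E_{\eta^i}e^{\langle f^i,X_n\rangle}\le nD+C\sqrt n,\qquad D=\sup_{\zeta\in H}\min_{p\in\mathcal S}\sup_iF(p,\zeta;\eta^i,f^i).$$

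### 3.3. Arbitrary laws on a compact space

In this subsection the observations lie in a compact metric space $\mathcal Z$ with at least two points. An instance is any $K$-tuple $\nu$ of laws on $\mathcal Z$. The set $\mathcal P$ of instances carries the weak topology.

For a $K$-tuple $f$ of continuous functions, let $T_n(f)=\sum_{k\le n}f_{\vartheta_k}(Z_k)$ and
$$F(p,\lambda;\nu,f)=\sum_ap_a\Big[\int f_a\,d\lambda_a-\mathrm{KL}(\lambda_a\|\nu_a)\Big],$$
with $0\cdot\infty=0$. We write $p>0$ when all coordinates of $p$ are positive.

**Theorem 3.3.** **(1)** *Let $w:\mathcal P\to\mathcal S$ be continuous with $w>0$. Every strategy that follows $w$ satisfies*
$$\liminf_n\tfrac1n\log E_\nu e^{T_n(f)}\ge\sup_{\lambda\in\mathcal P}F(w(\lambda),\lambda;\nu,f)\qquad\text{for all }\nu,f .$$
*There is a nonrandomized strategy that follows $w$ almost surely and attains the right side as a limit for all $\nu$ and $f$.*

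**(2)** *Let $\mathcal C$ be a nonempty compact set of pairs $(\nu,f)$, with the uniform topology for $f$. Then*
$$\lim_n\frac1n\inf_\theta\sup_{(\nu,f)\in\mathcal C}\log E_\nu e^{T_n(f)}=\sup_{\lambda\in\mathcal P}\ \inf_{p>0}\ \sup_{(\nu,f)\in\mathcal C}F(p,\lambda;\nu,f).$$

### 3.4. Tracking strategies

We return to the model of Section 2, with $r=1$. A *tracking strategy* for $w$, in the spirit of [11, 13], has a deterministic set of forced rounds of density zero. In these rounds each arm is pulled infinitely often, and once among the first $K$ rounds. In any other round $t+1$, the strategy pulls an arm $a$ with
$$N_a(t)\,\hat w_b\le N_b(t)\,\hat w_a\qquad\text{for all }b. \tag{3.3}$$
Here $\hat w$ is a limit of $w(\zeta^i)$ along some sequence $\zeta^i\in\mathcal D$ for which $\mu(\zeta^i)$ tends to the current vector of sample means.

For $0<v<1$ and $\eta\in H$, put
$$J_a(v)=v\,\inf\Big\{\frac{B_\eta(\zeta)}{w_a(\zeta)}:\ \zeta\in\mathcal D,\ w_a(\zeta)>v\Big\},\qquad\inf\emptyset=\infty .$$
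This function is nondecreasing, so $J_a(v-)=J_a(v)$ outside a countable set.

**Theorem 3.4.** *Let $r=1$ and let $w$ be continuous on $\mathcal D$. Fix $\eta\in H$, an arm $a$ and $v\in(0,1)$.*

**(1)** *Every strategy that follows $w$ has $\liminf_n\frac1n\log P_\eta(N_a(n)>vn)\ge-J_a(v)$.*

**(2)** *Every tracking strategy follows $w$ and has $\limsup_n\frac1n\log P_\eta(N_a(n)>vn)\le-J_a(v-)$.*

**(3)** *If $K=2$, every tracking strategy is efficient.*

**Remark 3.2.** Part (3) fails for $K=3$. Take unit-variance Gaussian arms, with $w=(\frac12,\frac16,\frac13)$ when $\mu_1>\mu_2$ and $w=(\frac16,\frac12,\frac13)$ when $\mu_1<\mu_2$. For the statistic $-\kappa N_3(n)$, formula (2.2) gives $-\kappa/3$.

Change the law so that $\mu_1=\mu_2+\varepsilon$ until round $3n/4$, after which $\mu_2$ rises by $1$. With probability tending to one, the first two sample means change order within $O(\varepsilon n)$ rounds. Rule (3.3) then spends all but $O(\varepsilon n)$ of the remaining rounds on arm 2, so $N_3(n)=n/4+O(\varepsilon n)$. The new law has relative entropy $O(n)$, and hence $P_\eta(N_3(n)\le0.3n)\ge e^{-Cn}$ for large $n$. This contradicts (3.2) for large $\kappa$.

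### 3.5. Strategies that learn the best arm

Let $r=1$ and $\rho_1=\dots=\rho_K$, and let $M$ be the open interval of possible means. A strategy is *consistent* if $S_n/n\to\max_a\mu_a(\eta)$ in probability for every $\eta$.

Fix $\eta$, with extreme means $\underline\mu\le\overline\mu$. Let $I$ be the Cramér rate function of the worst arm below $\underline\mu$, that of the best arm above $\overline\mu$, and zero in between. For two arms this is the rate function of [5, Theorem 3.4].

**Theorem 3.5.** *Under these assumptions, every consistent strategy satisfies, for $x\in M$,*
$$\lim_n\tfrac1n\log P_\eta(S_n\le nx)=-I(x)\ \text{ if }x\le\overline\mu,\qquad\lim_n\tfrac1n\log P_\eta(S_n\ge nx)=-I(x)\ \text{ if }x\ge\underline\mu,$$
*and*
$$\lim_{\delta\downarrow0}\limsup_n\tfrac1n\log P_\eta\big(|S_n/n-x|<\delta\big)=-I(x). \tag{3.4}$$

Thus every consistent strategy has the lower-tail exponents of a player who always pulls the worst arm.

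## 4. Applications

### 4.1. Parameter Estimation

In [5], the quantity $h=\gamma\overline\mu+(1-\gamma)\underline\mu$ is estimated by $S_n/n$ under a strategy $\theta^\gamma$. That strategy is a tracking strategy for the rule giving share $\gamma$ to the better arm, so Theorem 3.4 applies to it.

**Corollary 4.1.** *Consider two unit-variance Gaussian arms and $1/2<\gamma<1$. Suppose a strategy has $S_n/n\to h$ in probability for all means. When $\Delta=\overline\mu-\underline\mu>0$,*
$$\liminf_n\frac1n\log Ee^{t(S_n-nh)}\ge\frac{t^2}2+\Big(-t(2\gamma-1)\Delta-\frac{\gamma(1-\gamma)\Delta^2}2\Big)^+,\qquad t\in\mathbb R .$$
*If $a$ is the inferior arm, then*
$$\liminf_n\frac1n\log P(N_a(n)>vn)\ge-\frac{v(1-\gamma)\Delta^2}2,\qquad1-\gamma<v<\gamma .$$
*The strategy $\theta^\gamma$ attains both bounds as limits.*

For the last event, Theorem 3.1(3) gives $\theta^w$ the smaller exponent $\frac{v-1+\gamma}{2\gamma-1}\cdot\frac{\gamma(1-\gamma)\Delta^2}2$. This is the example announced in Remark 3.1.

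### 4.2. Risk of Large Regret

Let $\Delta_a$ be the gap between the best mean reward and that of arm $a$. The regret is $R_n=\sum_a\Delta_aN_a(n)$.

**Corollary 4.2.** *In the model of Section 3.3, let the reward be a continuous function of the observation. For every nonempty closed class $\mathcal M\subset\mathcal P$ and every $\beta>0$,*
$$\lim_n\inf_\theta\sup_{\nu\in\mathcal M}\frac1{\beta n}\log E_\nu e^{\beta R_n}=\sup_{\lambda\in\mathcal P}\inf_{p>0}\sup_{\nu\in\mathcal M}\sum_ap_a\Big[\Delta_a(\nu)-\frac1\beta\mathrm{KL}(\lambda_a\|\nu_a)\Big].$$

The right side is the decision-estimation coefficient of [9], with relative entropy in place of squared Hellinger distance and an unrestricted reference model. The class $\mathcal M$ may impose any relations among the arms.

**Corollary 4.3.** *Consider $K$ unit-variance Gaussian arms. For $0<\beta\le1/K$ and $0<\delta\le1-1/K$,*
$$\inf_\theta\sup_{\mu\in[0,1]^K}\log Ee^{\beta R_n}=\frac{(K-1)\beta^2}2\,n+O(\sqrt n),$$
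$$\inf_\theta\sup_{\mu\in[0,1]^K}\log P(R_n\ge\delta n)=-\frac{\delta^2}{2(K-1)}\,n+O(\sqrt n).$$

## 5. Proofs

### 5.1. Proof of Lemma 2.1

Under $P_\zeta$, the process $S_a(n)-\mu_a(\zeta)N_a(n)$ is a martingale whose increments have bounded variances. It has mean zero, and it is $o(n)$ almost surely and in $L^2$.

By (2.1), $E_\eta e^{\langle f,X_n\rangle}=E_\zeta e^{\langle f+\ell_\eta-\ell_\zeta,X_n\rangle}$. Jensen's inequality gives (1).

In (2), $\frac1n\langle\ell_\zeta-\ell_\eta,X_n\rangle$ converges in $P_\zeta$-probability to $B=\sum_ap_ad_a(\zeta,\eta)$. Hence $P_\eta(G_n)\ge(1-o(1))e^{-n(B+\varepsilon)}$ for every $\varepsilon>0$. $\square$

### 5.2. A defensive strategy

Write $\Psi=\Psi_0$. By (2.1) and (2.2),
$$E_\eta e^{\langle f,X_n\rangle}=E_0e^{\langle f+\ell_\eta,X_n\rangle},\qquad\Psi_\eta(f)=\Psi(f+\ell_\eta). \tag{5.1}$$
So the unknown instance and the statistic merge into one vector $g=f+\ell_\eta$.

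For $g=(c_a,u_a)_a$, put $\Lambda_a(g)=c_a+A_a(u_a)$. This is the cumulant generating function, under $P_0$, of the increment of $X_n$ when arm $a$ is pulled. Regarding $u=(u_a)_a$ as an instance, we can rewrite (2.2) as
$$\Psi(g)=\sup_{\zeta\in\mathcal D}\sum_aw_a(\zeta)\big[\Lambda_a(g)-d_a(\zeta,u)\big]. \tag{5.2}$$
Since $d_a\ge0$, and since $\zeta$ can tend to $u$ within $\mathcal D$,
$$\min_a\Lambda_a(g)\le\Psi(g)\le\max_a\Lambda_a(g). \tag{5.3}$$

The left inequality provides a suitable arm for each single $g$. Because $\Psi$ is convex by (2.2), online convex optimization can serve all $g$ together. This adapts to exponential moments the no-regret approach [1] to Blackwell's approachability theorem [4]; compare also [3].

**Lemma 5.1.** *For each $L\ge1$ there is a constant $C_L$, depending only on $L$ and $\rho_1,\dots,\rho_K$, with the following property. For every allocation rule, continuous or not, and every $m\ge1$, some nonrandomized strategy satisfies*
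$$E_0e^{\langle g,X_k\rangle}\le\exp\{k\Psi(g)+C_L\sqrt m\}\qquad\text{for all }k\le m,\ |g|\le L .$$

*Proof.* By convexity and (5.3), $\Psi$ is Lipschitz on the ball $\{|g|\le L\}$, with a constant $C'$ that does not depend on $w$. Put
$$\Phi_k=\max_{|g|\le L}\Big\{\langle g,X_k\rangle-k\Psi(g)-\frac{\sqrt m}2|g|^2\Big\}.$$
The maximizer $g_k$ is unique, so it depends continuously on $X_k$. In round $k+1$, pull the first arm that minimizes $\Lambda_a(g_k)$.

Let $\xi=X_{k+1}-X_k$. By strong concavity, the expression in braces is at most $\Phi_k-\frac{\sqrt m}2|g-g_k|^2$ on the ball. Therefore
$$\Phi_{k+1}\le\Phi_k+\langle g_k,\xi\rangle-\Psi(g_k)+q,$$
where
$$q=\max_{0\le s\le2L}\Big\{(|\xi|+C')s-\frac{\sqrt m}2s^2\Big\}\le\min\Big\{\frac{(|\xi|+C')^2}{2\sqrt m},\ 2L(|\xi|+C')\Big\}.$$

By (5.3) and the choice of arm, $e^{\langle g_k,\xi\rangle-\Psi(g_k)}$ has conditional mean at most $1$ given the past. Moreover,
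$$e^q\le1+qe^q\le1+\frac{(|\xi|+C')^2}{2\sqrt m}\,e^{2L(|\xi|+C')}.$$
All exponential moments of the arms are finite, so $E_0e^{\Phi_{k+1}}\le(1+C''/\sqrt m)E_0e^{\Phi_k}$. Here $C''$ depends only on $L$ and the $\rho_a$.

Since $\Phi_0=0$, we obtain $E_0e^{\Phi_k}\le e^{C''\sqrt m}$ for $k\le m$. The lemma follows because $\langle g,X_k\rangle-k\Psi(g)\le\Phi_k+L^2\sqrt m/2$. $\square$

### 5.3. Proofs of Theorem 3.1 and Corollary 3.1

**Step 1: Construction.** The defensive strategy need not follow $w$, so we use it only after an alarm.

Choose $L_m\to\infty$ so slowly that $C_{L_m}=o(\sqrt m)$. Let $\mathcal D_m$ be a finite $1/m$-net of the bounded set $\{\zeta\in\mathcal D:|\ell_\zeta|\le\log m\}$, contained in that set. For large $m$, a block of $m$ rounds is played in three phases.

1. Pull each arm $\lceil\sqrt m\rceil$ times. Choose $\hat\zeta\in\mathcal D_m$ with $\mu(\hat\zeta)$ closest to the vector of sample means, breaking ties in a fixed order.
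2. Follow a fixed schedule whose counts after $k$ rounds are within $K$ of $kw_a(\hat\zeta)$ for each $a$. Pulling the arm with the largest deficit achieves this. Let $Y_k$ be the vector of counts and sums from the first $k$ rounds of this phase. Stop at the first time $\tau$ at which $|Y_\tau-\tau x(\hat\zeta)|>m^{7/8}$ (an alarm) or the block ends.
3. In any remaining rounds, start afresh the strategy of Lemma 5.1 with parameters $L_m$ and $m$.

The strategy $\theta^w$ plays blocks of lengths $m_0,m_0+1,\dots$, each ignoring the earlier ones. The blocks are independent under every instance, and the block containing round $n$ has length $O(\sqrt n)$.

**Step 2: Exponential moments.** Fix $g$ and let $b=\max_a\Lambda_a(g)-\min_a\Lambda_a(g)$. By (5.3), any single round multiplies $e^{\langle g,X_k\rangle-k\Psi(g)}$ by a factor of conditional mean at most $e^b$. Phase 1 therefore contributes at most $e^{bK\lceil\sqrt m\rceil}$. Once $L_m\ge|g|$, phase 3 contributes at most $e^{C_{L_m}\sqrt m}$, conditionally on the earlier phases.

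For phase 2, condition on $\hat\zeta$. By (2.2), $\Psi(g)\ge\langle g-\ell_{\hat\zeta},x(\hat\zeta)\rangle$. Thus for $0\le k<\tau$,
$$\langle g,Y_k\rangle-k\Psi(g)\le\langle\ell_{\hat\zeta},Y_k\rangle+\langle g-\ell_{\hat\zeta},\,Y_k-kx(\hat\zeta)\rangle\le\langle\ell_{\hat\zeta},Y_k\rangle+(|g|+\log m)m^{7/8}.$$
Since $e^{\langle\ell_{\hat\zeta},Y_k\rangle}$ is a likelihood ratio, $E_0[e^{\langle\ell_{\hat\zeta},Y_k\rangle};\tau>k]\le1$. Summing over the possible values $\tau=k+1$ gives
$$E_0e^{\langle g,Y_\tau\rangle-\tau\Psi(g)}\le m\exp\{b+(|g|+\log m)m^{7/8}\}.$$

A complete block thus contributes at most $e^{o(m)}$, and the last, incomplete block at most $e^{O(\sqrt n)}$. By (5.1),
$$\limsup_n\tfrac1n\log E_\eta e^{\langle f,X_n\rangle}\le\Psi_\eta(f)\qquad\text{for all }\eta,f. \tag{5.4}$$
Continuity of $w$ has not been used so far.

**Step 3: The law of large numbers.** Fix $\eta\in\mathcal D$. For large $m$, the set $\mathcal D_m$ has a point within $1/m$ of $\eta$. Hence $|\mu(\hat\zeta)-\mu(\eta)|=O_P(m^{-1/4})$. It follows that $\hat\zeta\to\eta$ and $w(\hat\zeta)\to w(\eta)$ in probability.

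If the schedule of phase 2 is run to the end of the block, Doob's inequality gives
$$\max_k|Y_k-kx(\hat\zeta)|=O_P(m^{1/2}+m^{3/4}).$$
So the probability of an alarm tends to zero. The vector of counts and sums of block $m$, divided by $m$, therefore converges to $x(\eta)$ in $L^1$.

The counts in different blocks are independent, those of block $m$ have variance at most $m^2$, and the elapsed time is of order $m^2$. Since $\sum_mm^2/m^4<\infty$, Kolmogorov's strong law gives $N(n)/n\to w(\eta)$ a.s. The martingales of Section 5.1 complete the proof of (1). Now (3.1) and (5.4) give (2).

**Step 4: Large deviations.** The function $\Psi_\eta$ is finite everywhere. The upper bound for closed sets, and goodness of the rate function, follow from (2) and the Gärtner–Ellis theorem [7, Section 2.3].

For the lower bound, take $\zeta^1,\dots,\zeta^j\in\mathcal D$ and positive weights $\alpha_i$ with sum one. Divide $[0,n]$ into consecutive intervals of lengths $\alpha_in$. Let $Q_n$ be the law of the first $n$ rounds when each block starting in the $i$th interval is played under $\zeta^i$. Let $X^i$ be the contribution of those blocks to $X_n$.

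By Step 3, $X^i/n\to\alpha_ix(\zeta^i)$ in $Q_n$-probability. Hence
$$\frac{X_n}n\to\sum_i\alpha_ix(\zeta^i),\qquad\frac1n\log\frac{dQ_n}{dP_\eta}=\frac1n\sum_i\langle\ell_{\zeta^i}-\ell_\eta,X^i\rangle\to\sum_i\alpha_iB_\eta(\zeta^i).$$
As in Lemma 2.1(2), every open set $G$ containing the first limit satisfies
$$\liminf_n\tfrac1n\log P_\eta(X_n/n\in G)\ge-\sum_i\alpha_iB_\eta(\zeta^i).$$
By (2.2) and the Fenchel–Moreau theorem, the epigraph of $\Psi_\eta^*$ is the closed convex hull of $\{(x(\zeta),s):\zeta\in\mathcal D,\ s\ge B_\eta(\zeta)\}$. This proves (3). $\square$

*Proof of Corollary 3.1.* The first bound is Markov's inequality. For the second, note that $\psi$ is the supremum of the lines $s\mapsto s\langle f,x(\zeta)\rangle-B_\eta(\zeta)$. Choose $\zeta^i$ whose lines have values at $t$ tending to $\psi(t)$. Differentiability forces their slopes to tend to $y$, so $B_\eta(\zeta^i)\to ty-\psi(t)$. Now apply Lemma 2.1(2).

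For the last assertion, the Hessian of $B_\eta$ at $\eta$ is block diagonal with positive definite blocks $w_a(\eta)\nabla^2A_a(\eta_a)$. So there is a closed ball $V$ around $\eta$ on which $\zeta\mapsto t\langle f,x(\zeta)\rangle-B_\eta(\zeta)$ is strictly concave for all small $t$.

With $f=(c,u)$, this function equals
$$\sum_aw_a(\zeta)\big[\Lambda_a(\ell_\eta+tf)-d_a(\zeta,\eta+tu)\big].$$
The terms $\Lambda_a(\ell_\eta+tf)$ tend to zero with $t$. The sum $\sum_ad_a(\cdot,\eta+tu)$ increases strictly along rays from $\eta+tu$, and $w$ is bounded below. So outside $V$ the function stays below a negative constant for small $t$, whereas $\psi(t)\to0$. For small $t$, the supremum is therefore a maximum over $V$ with a unique maximizer, and $\psi$ is differentiable. $\square$

### 5.4. Proof of Theorem 3.2

(1) Clearly (ii) implies (i). Given (i) and $\zeta$, let $p$ be a limit point of $E_\zeta N(n)/n$. Then Lemma 2.1(1) gives (iii).

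Given (iii), let $w(\zeta)$ be such a $p$, with $\mathcal D=H$. Then $\Psi_{\eta^i}(f^i)\le b_i$, and (5.4) gives (ii). No measurability of $w$ is needed, since the strategy uses only $\Psi$ and the values of $w$ on the finite sets $\mathcal D_m$.

(2) The lower bound is Lemma 2.1(1). For the upper bound, let $w(\zeta)$ attain the minimum in $D$, so that $\Psi_{\eta^i}(f^i)\le D$ for all $i$. Apply (5.1) and Lemma 5.1 with $m=n$ and $L\ge\sup_i|f^i+\ell_{\eta^i}|$. $\square$

### 5.5. Proof of Theorem 3.3

*Lower bounds.* Lemma 2.1(1) holds in this model, by the variational inequality and the chain rule for relative entropy. This gives the lower bound in (1). For (2), we pass from $p=E_\lambda N(n)/n$ to the positive vector $p'=(1-\varepsilon)p+\varepsilon(1/K,\dots,1/K)$. It satisfies
$$F(p',\lambda;\nu,f)\le(1-\varepsilon)F(p,\lambda;\nu,f)+\varepsilon\|f\|_\infty ,$$
and we let $\varepsilon\to0$.

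*Discretization.* For $j\ge2$, choose a finite set $\mathcal Z_j\subset\mathcal Z$ with at least two points, and a Borel map $\pi_j:\mathcal Z\to\mathcal Z_j$ moving points by at most $1/j$. Let $\nu^{(j)}_a$ be the mixture of the image of $\nu_a$ under $\pi_j$, with weight $1-1/j$, and the uniform law on $\mathcal Z_j$. A strategy that uses only the values $\pi_j(Z_k)$ satisfies
$$E_\nu e^{T_m(f)}\le e^{m\omega_f(1/j)}(1-1/j)^{-m}\,E_{\nu^{(j)}}e^{T_m(f)}, \tag{5.5}$$
where $\omega_f$ is a modulus of continuity of $f$.

The positive laws on $\mathcal Z_j$ form a family as in Section 2, in which $T_m(f)$ is a linear statistic. For fixed $j$, the parameters of $\nu^{(j)}$ are bounded uniformly in $\nu$. Relative entropy is jointly lower semicontinuous, so $F$ is jointly upper semicontinuous wherever $p>0$.

*Part (1).* Let $j=j_m\to\infty$ slowly. Lemma 5.1 and (5.5) give $m$-round strategies such that, for all $\nu$ and $f$,
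$$\tfrac1m\log E_\nu e^{T_m(f)}\le\sup_\lambda F(w(\lambda),\lambda;\nu^{(j_m)},f)+o(1).$$
By compactness of $\mathcal P$ and upper semicontinuity, the upper limit of the right side is at most $\sup_\lambda F(w(\lambda),\lambda;\nu,f)$. Playing these strategies in successive blocks $m=1,2,\dots$ gives the same upper bound for one strategy.

For the statistic $tN_a(n)$ this bound is $tw_a(\nu)+o(t)$ as $t\to0$. Indeed, $w$ is bounded below, so near-maximizers $\lambda$ tend to $\nu$ by Pinsker's inequality. Markov's inequality and the Borel–Cantelli lemma show that the strategy follows $w$ almost surely. The lower bound then applies to it as well.

*Part (2).* The functions in $\mathcal C$ are uniformly bounded and equicontinuous. By Theorem 3.2(2) and (5.5), the upper limit in question is at most $\limsup_jD_j$, where
$$D_j=\sup_\lambda\min_p\sup_{(\nu,f)\in\mathcal C}F(p,\lambda;\nu^{(j)},f)$$
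and $\lambda$ ranges over positive laws on $\mathcal Z_j$. Choose $\lambda^j$ within $1/j$ of the supremum. Pass to a subsequence that realizes $\limsup_jD_j$ and along which $\lambda^j\to\lambda$. For each fixed $p>0$, compactness of $\mathcal C$ and upper semicontinuity give
$$\limsup_jD_j\le\sup_{(\nu,f)\in\mathcal C}F(p,\lambda;\nu,f).$$
Taking the infimum over $p$ finishes the proof. $\square$

### 5.6. Proof of Theorem 3.4

(1) Take $\zeta\in\mathcal D$ with $w_a(\zeta)>v$, and $s\in(v/w_a(\zeta),1)$. Then $P_\zeta(N_a(\lfloor sn\rfloor)>vn)\to1$. Lemma 2.1(2), applied at time $\lfloor sn\rfloor$, gives the lower bound $-sB_\eta(\zeta)$. Optimize over $s$ and $\zeta$.

(2) Summing (3.3) over $b$ shows that arm $a$ is pulled in an unforced round $t+1$ only if $N_a(t)\le t\hat w_a$. If $\eta\in\mathcal D$, the sample means converge almost surely, so $\hat w\to w(\eta)$. Thus $\limsup_nN_a(n)/n\le w_a(\eta)$ for each $a$. The shares sum to one, so the strategy follows $w$.

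Now let $\eta\in H$, and let $I_b$ be the Cramér rate function of arm $b$. It is continuous on its effective domain, and $I_b(\mu_b(\zeta))=d_b(\zeta,\eta)$. Fix $0<v'<v$. If $N_a(n)>vn$ and $n$ is large, then arm $a$ is pulled in some unforced round $t+1\le n$ with $N_a(t)>v'n$. In that round $\hat w_a>v'$. With $\hat\mu_b$ the sample means, (3.3) and the definition of $\hat w$ give
$$\sum_bN_b(t)I_b(\hat\mu_b)\ge\frac{N_a(t)}{\hat w_a}\sum_b\hat w_bI_b(\hat\mu_b)\ge nJ_a(v'). \tag{5.6}$$

Realize the successive observations of the arms as $K$ independent i.i.d. sequences. Let $\hat\mu_{b,j}$ be the mean of the first $j$ observations of arm $b$. Chernoff's bound gives $P_\eta(jI_b(\hat\mu_{b,j})\ge y)\le2e^{-y}$. Hence $E_\eta e^{sjI_b(\hat\mu_{b,j})}\le2/(1-s)$ for $0<s<1$.

A union bound over the count vectors shows that (5.6) holds for some $t<n$ with probability at most $(2n/(1-s))^Ke^{-snJ_a(v')}$. Let $n\to\infty$, then $s\uparrow1$ and $v'\uparrow v$.

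(3) Fix $g=(c,u)$, and label the arms so that $\kappa=\Lambda_1(g)-\Lambda_2(g)\ge0$. By (2.1),
$$E_0e^{\langle g,X_n\rangle}=e^{n\Lambda_2(g)}E_ue^{\kappa N_1(n)}.$$
Divide the range of $N_1(n)/n$ into short intervals, and apply (2) at the instance $u$. This gives
$$\limsup_n\tfrac1n\log E_ue^{\kappa N_1(n)}\le\sup_{0<v<1}\big(\kappa v-J_1(v)\big)^+ .$$
If $w_1(\zeta)>v$, then
$$\kappa v-\frac{vB_u(\zeta)}{w_1(\zeta)}\le\big(\kappa w_1(\zeta)-B_u(\zeta)\big)^+\le\Psi(g)-\Lambda_2(g),$$
by (5.2) and (5.3). So (5.4) holds, and (3.1) gives efficiency. $\square$

### 5.7. Proof of Theorem 3.5

Write $A$ for the common function $A_a$. Every strategy satisfies
$$E_\eta e^{tS_n}\le\exp\big\{n\max_a[A(\eta_a+t)-A(\eta_a)]\big\}.$$
By convexity of $A$, the maximum is attained by the best arm for $t\ge0$ and by the worst arm for $t\le0$. Chernoff's bound now gives all the upper bounds.

Given an arm $a$ and $y\in M$, choose $\zeta$ with $\mu_a(\zeta)=y$ and all other means below $y$. By consistency, $N_a(n)/n\to1$ and $S_n/n\to y$ in $P_\zeta$-probability. Lemma 2.1(2) gives
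$$\liminf_n\tfrac1n\log P_\eta\big(|S_n/n-y|<\delta,\ N_a(n)>(1-\delta)n\big)\ge-I_a(y). \tag{5.7}$$
Taking $a$ to be the worst or the best arm proves both tail limits. It also proves (3.4) for $x\notin(\underline\mu,\overline\mu)$.

Let $\underline\mu<x<\overline\mu$, and put $W_n=\sum_a\mu_a(\eta)N_a(n)/n$. This sequence has increments $O(1/n)$ and converges to $\overline\mu$ in probability. If $W_n<x$ and $n$ is large, it must almost surely come within $\delta$ of $x$ at some time $k\ge n$. Therefore
$$P_\eta(W_n<x)\le\sum_{k\ge n}P_\eta(|W_k-x|<\delta).$$
By (5.7) with $y=\underline\mu$, the left side is $e^{-o(n)}$. Hence $\limsup_k\frac1k\log P_\eta(|W_k-x|<\delta)=0$. Finally, $P_\eta(|S_k/k-W_k|\ge\delta)$ decays exponentially by Chernoff's bound. This proves (3.4). $\square$

### 5.8. Proofs of the corollaries in Section 4

*Proof of Corollary 4.1.* When $\Delta>0$, convergence of $S_n/n$ to $h$ is equivalent to the better arm having limiting share $\gamma$. The infimum of $B_\eta(\zeta)$ is $0$ over instances $\zeta$ with the true order, and $\gamma(1-\gamma)\Delta^2/2$ over those with the reverse order.

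Tilting by $tS_n$ shifts both means by $t$ and leaves $\Delta$ unchanged. So (5.2) gives the first formula, and the definition of $J_a$ gives the second. Now apply (3.1) and Theorem 3.4. $\square$

*Proof of Corollary 4.2.* Apply Theorem 3.3(2) with the constant functions $f_a=\beta\Delta_a(\nu)$, which depend continuously on $\nu$. $\square$

*Proof of Corollary 4.3.* Instances are now vectors of means, and $d_a(\zeta,\eta)=(\zeta_a-\eta_a)^2/2$. We compute $D$ in Theorem 3.2(2).

Given $\zeta$, use the inverse-gap weights $p_b=\beta/(2(s-\zeta_b))$ (see [10]), where $s>\max_b\zeta_b$ makes their sum one. If arm $b$ is best under $\eta$, then
$$F=\beta(\eta_b-p\cdot\eta)-\frac12\sum_ap_a(\eta_a-\zeta_a)^2\le\beta(\zeta_b-p\cdot\zeta)+\frac{\beta^2}2\Big(\frac1{p_b}-1\Big),$$
by maximizing over $\eta\in\mathbb R^K$. The right side does not depend on $b$, so it equals its $p$-average $(K-1)\beta^2/2$.

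Conversely, take $\zeta=(\beta,\dots,\beta)$. Let $\eta^b$ give mean $K\beta$ to arm $b$ and mean $0$ to the others. Whenever $p_b\le1/K$,
$$\sum_ap_a\Delta_a(\eta^b)\ge(K-1)\beta,\qquad\sum_ap_ad_a(\zeta,\eta^b)\le\frac{(K-1)\beta^2}2. \tag{5.8}$$
Every $p$ has such a coordinate. Thus $D=(K-1)\beta^2/2$, which proves the first formula.

For the second, put $\beta=\delta/(K-1)$. Markov's inequality gives the upper bound. For the lower bound, every strategy has an arm $b$ with $P_\zeta(N_b(n)\le n/K)\ge1/K$. On this event, (5.8) shows that $R_n\ge\delta n$ for the instance $\eta^b$.

The log-likelihood ratio $\log(dP_\zeta/dP_{\eta^b})$ is $\sum_aN_a(n)d_a(\zeta,\eta^b)$ plus a centered $P_\zeta$-martingale of variance at most $n$. That martingale exceeds $\sqrt{2Kn}$ with probability at most $1/(2K)$. Using (5.8) again,
$$P_{\eta^b}(R_n\ge\delta n)\ge\frac1{2K}\exp\Big\{-\frac{n\delta^2}{2(K-1)}-\sqrt{2Kn}\Big\}.\qquad\square$$
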